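# Approximate Composition Below the Faithful Width: What Convex Readouts Can Still Decode

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal memory that composes a finite group without error, and is read through convex decision cells, must be as wide as the group's smallest faithful real representation (Sarkar, Mukherjee and Sato, 2026). We ask how much of this law survives a nonzero error rate. For every group, error below $1/(2d+2)$ at width $d$ still forces a faithful representation. This tolerance is optimal up to a factor $O(\log^3 d)$. At constant error the law fails by more than any polynomial. On central products of $SL_2(p)$, the best accuracy over all orthogonal transitions and all convex cells climbs a binomial staircase, whose steps we compute exactly. For groups of faithful width $D$ in this family, $99\%$ accuracy takes width $\exp(\Theta(\sqrt{\log D\log\log D}))$, and an affine head attains it. Over the same range of widths, the best quotient scores $1/2$ and the optimal affine cross-entropy stays at $\log 2$. The staircase also gives the largest possible order of gap between the exact widths of linear and degree-$r$ readouts.

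## 1 Introduction

A width bound for exact models constrains a real memory only if it tolerates some error. Sarkar et al. (2026, Theorem 3) prove that an orthogonal recurrence with convex decision cells composes a finite group $G$ exactly only at width at least $d_{\min}(G)$, the least dimension of a faithful real representation. Their argument averages all the states that carry one label. It needs every one of those states to be decoded correctly.

Below that width they describe two kinds of model. One tracks a proper quotient of $G$ and scores at most $1/2$. The other tracks an antipodal double cover, on which convex cells score at most $(|G|+1)/(2|G|)$. Their quotient ceiling applies when the width admits no cover of $G$ at all. They explicitly leave open the partial accuracy of convex cells once a cover fits.

The answer depends on the shape of the set of states over one label. In a double cover this set is a pair of points, and a cell that avoids their mean loses half of them. If it is a simplex, a cell can avoid the mean by giving up one vertex. If it is half of a Boolean cube, a cell can avoid the mean by giving up the tails of a binomial distribution.

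Section 2 uses the simplex to locate the error at which the width law stops holding. Section 3 uses the cube to compute optimal accuracies beyond that point. The main step there is the lower bound, which shows that *every* narrow model of the target contains such a cube. Appendix A gives full proofs.

All results concern what a model can represent in real arithmetic. We make no claim about what training finds.

## 2 The width law tolerates error of order $1/d$

Fix a finite alphabet $\Sigma$ whose letters carry generators $g_a$ of $G$. A *model* of width $d$ consists of matrices $R_a\in O(d)$, a state $x_0\in\mathbb R^d$ and a readout. For $w=a_1\cdots a_L$ put

$$x_w=R_{a_L}\cdots R_{a_1}x_0,\qquad g_w=g_{a_L}\cdots g_{a_1}.$$

A *convex-cell readout* has pairwise disjoint convex sets $C_g$ covering the reachable states, and returns $g$ on $C_g$. A *degree-$r$ readout* is a convex-cell readout applied to the vector $\Phi_r(x)$ of monomials of degrees $1,\dots,r$. Argmax over logits of degree at most $r$, with ties broken in a fixed order, is an example. The *accuracy* is the long-run fraction of correctly decoded prefixes of a uniformly random word,

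$$\mathrm{acc}=\limsup_{L\to\infty}\frac1L\sum_{\ell=1}^{L}\ \Pr_{w\in\Sigma^\ell}\big[\Phi_r(x_w)\in C_{g_w}\big],$$

and the *error* is $1-\mathrm{acc}$. We assume no margin, no finite latent group and no aperiodicity. Every result holds for every generating alphabet.

### 2.1 Small error forces a faithful representation

**Theorem 1 (Robust width and rigidity).** *Suppose a model of width $d$ with a convex-cell readout has error less than $1/(2d+2)$. Then the transitions preserve a subspace on which $R_a$ acts as $\rho(g_a)$, for a faithful representation $\rho$ of $G$. Hence $d\ge d_{\min}(G)$, and at $d=d_{\min}(G)$ the transitions are exactly a faithful representation.*

*Proof sketch.* The states with one label equidistribute on an orbit of a compact group. By Helly's theorem, the convex sets holding more than $d/(d+1)$ of this orbit have a common point. By symmetry the mean is such a point. More than half of the cells therefore contain their means, so $G$ permutes the means freely (Appendix A.2). ∎

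### 2.2 The tolerance is nearly optimal

**Theorem 2 (Almost exact below the width).** *For every $d\ge2^{21}$ there is a finite solvable group $G$ with $d_{\min}(G)>d$ that has a model of width $d$ with permutation transitions, a convex-cell readout, and error at most*

$$\frac{96(\log_2 d)^3}{d}.$$

*Proof sketch.* Take a block triangular group over $\mathbb F_2$ whose corner block is the algebra of $t\times t$ matrices. Divide by the field $\mathbb F_{2^t}$ inside that corner. The cover has small representations, in which the corner acts by characters of rank one. No such character is trivial on the field, so the quotient needs characters of rank at least two, which cost more dimensions. In the cover, the $2^t$ states over each label form a simplex, and two of these simplices can meet only at their centres. Removing one vertex from each makes them disjoint (Appendix A.3). ∎

Thus the smallest error achievable below the faithful width, over all finite groups, is $d^{-1+o(1)}$.

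## 3 Below the width, accuracy is a binomial staircase

Let $p\equiv1\pmod4$ be prime and put $m=(p-1)/2$. Let $G_{n,p}$ be the product of $n$ copies of $SL_2(p)$ with their centres identified:

$$G_{n,p}=SL_2(p)^n\big/\{y\in\{\pm1\}^n:\ y_1\cdots y_n=1\}.$$

Its centre is $\{e,z\}$, and $m^n\le d_{\min}(G_{n,p})\le2m^n$. Its quotient $PSL_2(p)^n$ fits in width $n(p+1)$, so the rest of the faithful width serves to decode one central bit.

For independent uniform signs $y_i$ and integers $q,k\ge0$, define

$$\varepsilon(n,q)=\Pr[y_1+\dots+y_{n'}>q],\qquad W_k=n(p+1)+2\sum_{j=1}^{k}\binom nj m^j,$$

where $n'\in\{n-1,n\}$ is chosen so that $n'-q$ is odd. Note that $\varepsilon(n,q)=0$ exactly when $q\ge n$.

### 3.1 Width and readout degree determine the accuracy

**Theorem 3 (Partial-accuracy law).** *Let the target be $G_{n,p}$, and let $k\ge0$ and $r\ge1$ be integers.*

*(a) Every model of width $d<m^{k+1}$ with a degree-$r$ readout has error at least $\varepsilon(n,kr)$.*

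*(b) At every width $d\ge W_k$, some model with argmax over logits of degree at most $r$ has error at most $\varepsilon(n,kr)$.*

*For $W_k\le d<m^{k+1}$ the optimal accuracy is therefore exactly $1-\varepsilon(n,kr)$.*

*Proof sketch.* For (b), track the cover $SL_2(p)^n$, in which the central bit is the parity of $n$ signs. Tensor products of at most $k$ factors expose all monomials of degree at most $k$ in those signs. The head evaluates the polynomial of degree $kr$ whose sign best approximates parity.

For (a), we show that an irreducible block of dimension less than $m^{k+1}$ involves at most $k$ of the $n$ factors. Commutators then give $n$ lifts of $z$, the $i$-th acting trivially on every block that omits factor $i$. Applying subsets of these lifts to any state produces a cube on which the label is parity and the state has degree at most $k$. The parity bound of Aspnes et al. (1994) applies to each cube (Appendices A.4–A.6). ∎

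For fixed $n$ and $k\ge1$ we have $W_k=O(m^k)$. The theorem thus covers every width from $W_1$ upward, except for a constant-factor window at each step. For example, on $G_{2,29}$ the optimal convex-cell accuracy is exactly $3/4$ at every width from $116$ to $195$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| best quotient of faithful width $\le d$ | .5 | .5 | .5 | .5 | .5 | .5 | .5 | 1 |
| best convex-cell readout | .637 | .773 | .855 | .938 | .965 | .992 | .996 | 1 |
| best quadratic readout | .773 | .938 | .992 | 1 | 1 | 1 | 1 | 1 |

**Table 1.** Optimal accuracies on $G_{8,p}$ for $W_k\le d<m^{k+1}$ and large $p$, rounded.

### 3.2 Three consequences

**Corollary 4 (The last percent).** *Take $n=m$, let $p\to\infty$, and write $D=d_{\min}(G_{n,p})$. For fixed $0<\delta<1/2$, the least width at which a convex-cell readout has error at most $\delta$ is*

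$$\exp\Big(\Theta\big(\sqrt{\log D\,\log\log D}\big)\Big)=D^{o(1)}.$$

*Affine argmax attains this order.*

The saving does not depend on random inputs. If the initial state is a random lift of the identity, the construction in Theorem 3(b) errs on each fixed word, of any length, with probability at most $2\varepsilon(n,kr)$ (Lemma A.2).

Let $w_r(G)$ be the least width of a model with a degree-$r$ readout that is correct on all words. Sarkar et al. (2026, Theorem 4) separate $w_1$ from $w_2$ by a ratio of $3/2$.

**Corollary 5 (Largest exact gap).** *For fixed $n$ and $r$, $w_r(G_{n,p})=\Theta(m^{\lceil n/r\rceil})$. In particular $w_1=\Theta(w_r^{\,r})$ on $G_{r,p}$. Every finite group satisfies $w_1\le\binom{w_r+r}{r}$, so this order is optimal.*

**Corollary 6 (Cross-entropy is flat).** *For $n(p+1)\le d<m^n$, the infimum of the long-run cross-entropy on $G_{n,p}$, over all orthogonal recurrences of width $d$ with affine-softmax heads, is $\log2$.*

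For large $p$, attainable accuracy rises from $1/2$ to $1-2^{-n}$ across this range while the optimal loss does not change.

## 4 Related work and scope

**Width and readout.** The model, the exact width law and the use of covers come from Sarkar et al. (2026). Corollary 6 applies their frozen-cover Jensen argument to all narrow dynamics at once. Jia (2026) and Shikder et al. (2026) characterize exact tracking with nonlinear readouts by quotients of compact groups. Chung et al. (2026) use class centroids to study error correction in affine recurrences, and Zhang and Li (2026) bound the accuracy of order-blind predictors. We know of no earlier result determining optimal convex-cell accuracy between the cover width and the faithful width.

**Tools.** Theorem 1 is an equivariant use of Rado's (1946) centerpoint argument. The parity bound and its proof are due to Aspnes et al. (1994); we include the form we need as Lemma A.5. Alman and Williams (2017) used interpolation on the middle layers of the cube to reduce matrix rank at the cost of few errors, in the same spirit as Theorem 3(b). Central products are the standard source of quotients harder to represent than their covers (Neumann, 1986; see also Moretó, 2021). The matrix space without rank-one elements in Theorem 2 is a rank-metric code of Delsarte (1978).

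Our reduction to a nilpotent kernel, followed by Clifford theory, follows Feit and Tits (1978). Harper and Liebeck (2024) extend their work to primitive representations of extensions of powers of a simple group. Lemma A.7 treats all irreducible representations, with the exact base $m$ that the staircase requires. Kionke and Schesler (2023) also record which factors each constituent involves, for representations of direct products.

## 5 Discussion and limitations

The faithful width governs convex readouts up to error about $1/d$. Beyond that, a model can store a cover and give up a small set of lifts, and the saving in width can be superpolynomial.

A factor $O(\log^3d)$ remains between Theorems 1 and 2. The cells in Theorem 2 are polytopes, and we do not claim that a single affine argmax realizes them. Theorem 3 is exact for one family; we have not shown that Corollary 4 is the largest saving possible over all groups. The lower bounds assume orthogonal transitions, and the groups that show a large saving are far bigger than those in current benchmarks.

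## A Full statements and proofs

| main text | proof |
|---|---|
| Theorem 1 | Section A.2 |
| Theorem 2 | Section A.3 |
| Theorem 3 and Corollaries 4–6 | Section A.6, using Sections A.4 and A.5 |

### A.1 Setting and conventions

The *joint group* $K$ of a model is the closure of $\{(g_w,R_w)\}$ in $G\times O(d)$, where $R_w=R_{a_L}\cdots R_{a_1}$. It is a closed submonoid of a compact Lie group, hence a compact Lie group, and it maps onto $G$. Write $S=SL_2(p)$ and $T=PSL_2(p)$. Besides textbook convexity and Clifford theory, we use three published facts.

- **(F1)** If the support of a probability measure $\mu$ generates a dense subgroup of a compact metrizable group, then $L^{-1}\sum_{\ell=1}^L\mu^{*\ell}$ converges weakly to Haar measure (Kawada and Itô, 1940).
- **(F2)** A compact Lie group has a finite subgroup meeting every connected component (Lee, 1968).
- **(F3)** For primes $p\ge5$, $T$ is simple, and $S$ is perfect and is the universal central extension of $T$. Every nontrivial irreducible complex representation of $S$ has dimension at least $m$. If $p\equiv1\pmod4$, there is one of dimension $m$ in which $-1$ acts as $-I$ (Schur, 1907).

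It follows that projective representations of $T^\ell$ lift to $S^\ell$. An irreducible representation of $S^\ell$ that is nontrivial on every factor is a tensor product, and has dimension at least $m^\ell$. Applying this to a constituent on which $z$ acts as $-1$ gives $d_{\min}(G_{n,p})\ge m^n$. The faithful representation $(\mathbb C^m)^{\otimes n}$ gives $d_{\min}(G_{n,p})\le2m^n$.

**Lemma A.1 (Accuracy is a Haar integral).** *The cells of a degree-$r$ readout can be enlarged to disjoint convex semialgebraic sets. For such cells $\mathrm{acc}=\int_K\sigma$, where $\sigma(g,h)=\mathbf 1[\Phi_r(hx_0)\in C_g]$.*

*Proof.* Two disjoint convex sets extend to a partition of the ambient affine space into two convex semialgebraic sets. This is clear if one set is empty, which includes dimension zero. Otherwise separate them weakly by a hyperplane, assign the two open half-spaces accordingly, and partition the hyperplane by induction. Do this for each pair of labels, and replace $C_g$ by the intersection of the sets assigned to $g$.

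Now $\sigma$ is determined by the label and the signs of finitely many real-analytic functions on $K$. On each component, each function is identically zero or has a null zero set. So $\sigma$ is continuous almost everywhere, and (F1) gives the formula. ∎

Enlarging cells cannot reduce accuracy, so all lower bounds below assume semialgebraic cells.

**Lemma A.2 (From a cover to a model).** *Let a finite group $H$ act orthogonally on $\mathbb R^d$ and map onto $G$ with kernel $N$. Suppose a readout returns $g$ at $hx_0$ for a fraction $\alpha_g$ of the lifts $h$ of $g$. Use any lifts of the $g_a$ as transitions. From the initial state $\nu x_0$, with $\nu$ uniform in $N$, each word $w$ is decoded correctly with probability $\alpha_{g_w}$. For some fixed $\nu$, the accuracy is at least $|G|^{-1}\sum_g\alpha_g$.*

*Proof.* The state after $w$ is $h_w\nu x_0$, and $h_w\nu$ is a uniform lift of $g_w$. By (F1), the labels equidistribute and the limit defining accuracy exists for each $\nu$. The average of these limits over $\nu$ is $|G|^{-1}\sum_g\alpha_g$. ∎

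### A.2 Robust width law

*Proof of Theorem 1.* Put $N=\{h:(e,h)\in K\}$, and let $P=\int_N\nu\,d\nu$ be the projection onto $\mathrm{Fix}(N)$. Since $\{e\}\times N$ is the kernel of $K\to G$, the action of $K$ commutes with $P$. It induces a representation $\rho$ of $G$ on $\mathrm{Fix}(N)$, with $R_a$ acting as $\rho(g_a)$.

Fix $(g,h)\in K$. Under Haar measure conditioned on the label $g$, the state has an $N$-invariant law $\mu_g$ on the orbit $Nhx_0$. On the convex hull of this orbit, $P$ is constant with value $c_g=\rho(g)Px_0$.

Consider the compact convex sets of $\mu_g$-measure greater than $d/(d+1)$. Any $d+1$ of them intersect, so by Helly's theorem their total intersection $J$ is nonempty. It is compact, convex and $N$-invariant, and it lies in the hull of the orbit. For $x\in J$ we obtain $c_g=Px\in J$.

If $\mu_g(C_g)>d/(d+1)$, then $C_g$ has a compact subset of measure greater than $d/(d+1)$. The hull of that subset contains $J$, so $c_g\in C_g$.

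By Lemma A.1, the average of $1-\mu_g(C_g)$ over $g$ is less than $1/(2d+2)$. By Markov's inequality, $c_g\in C_g$ for more than half of the labels. The cells are disjoint, so the $G$-orbit of $Px_0$ has more than $|G|/2$ points. Its stabilizer is therefore trivial, and $\rho$ is faithful. If $d=d_{\min}(G)$, then $\mathrm{Fix}(N)=\mathbb R^d$. ∎

### A.3 A cover with simplex fibres

Let $t\ge2$ and $\mathbb F=\mathbb F_{2^t}$. In this section, linear maps, spans and ranks are over $\mathbb F_2$ unless stated otherwise. Regard $\mathbb F$ as a subring of $\mathrm{End}(\mathbb F)$, acting by multiplication.

**Lemma A.3 (Test set).** *There is a spanning set $U\subseteq\mathbb F^\times$, with $1\in U$ and $|U|\le t^2-t+1$, such that for every $\Delta\in\mathrm{End}(\mathbb F)\setminus\mathbb F$ the elements $\Delta(u)/u-\Delta(1)$, $u\in U$, span $\mathbb F$.*

*Proof.* Write $\Delta(u)=\sum_{i=0}^{t-1}c_iu^{2^i}$, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the field trace. On $\mathbb F^\times$ define

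$$f_\Delta(u)=\mathrm{Tr}\big(\Delta(u)/u-\Delta(1)\big)=\text{const}+\sum_{i=1}^{t-1}\sum_{j=0}^{t-1}c_i^{2^j}u^{2^j(2^i-1)}.$$

Modulo $2^t-1$ the exponents are distinct and nonzero: in binary, each is a cyclic run of $i$ ones starting at position $j$. By linear independence of characters, $f_\Delta=0$ exactly when $\Delta\in\mathbb F$.

The functions $f_\Delta$ thus form a space of dimension $t^2-t$. Choose $t^2-t$ points whose values determine a function in this space, and adjoin $1$ to get $U$.

If the stated elements do not span, some functional $\mathrm{Tr}(b\,\cdot)$ with $b\ne0$ annihilates them. Then $f_{b\Delta}$ vanishes on $U$, so $b\Delta\in\mathbb F$, a contradiction. Finally, $U$ spans: a nonzero $\Delta$ vanishing on $U$ would lie outside $\mathbb F$ and violate the property just proved. ∎

Let $E$ be a finite $\mathbb F_2$-space. Let $H$ be the solvable group of maps of $\mathbb F\times E\times\mathbb F$ given by

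$$h(c,X,Y,Z):\ (v,s,u)\longmapsto(cv+Xs+Zu,\ s+Yu,\ u),$$

with $c\in\mathbb F^\times$, $X\in\mathrm{Hom}(E,\mathbb F)$, $Y\in\mathrm{Hom}(\mathbb F,E)$ and $Z\in\mathrm{End}(\mathbb F)$.

The elements $\gamma_Z=h(1,0,0,Z)$ form an abelian normal subgroup $M$. Conjugation by $h(c,X,Y,Z')$ sends $\gamma_Z$ to $\gamma_{cZ}$. Hence $N=\{\gamma_\lambda:\lambda\in\mathbb F\}$ is normal. Put $G=H/N$, and note that $\gamma_\lambda\, h(c,X,Y,Z)=h(c,X,Y,Z+\lambda)$.

**Proposition A.4 (Simplex cover).** *This group satisfies $d_{\min}(G)\ge(t-1)(2^t-1)|E|^2$. It has a model of width at most $t^22^t|E|$ with permutation transitions, a convex-cell readout and error at most $2^{-t}$.*

*Proof. Faithful width.* The characters of $M$ are $\chi_A(\gamma_Z)=(-1)^{\mathrm{tr}(AZ)}$, for $A\in\mathrm{End}(\mathbb F)$. Those trivial on $N$ correspond to a space $\mathcal A$ of dimension $t^2-t$. Under $A\mapsto Ac$, it is an $\mathbb F$-space of dimension $t-1$.

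No element of $\mathcal A$ has rank one. Indeed, if $A(x)=\phi(x)u$ with $\phi,u\ne0$, then $\mathrm{tr}(A\lambda)=\phi(\lambda u)$ is nonzero for some $\lambda\in\mathbb F$.

In a faithful complex representation of $G$, the elements $A$ for which $\chi_A$ occurs span $\mathcal A$. By conjugation, this set is closed under $A\mapsto Ac$ for $c\in\mathbb F^\times$. So at least $(t-1)(2^t-1)$ nonzero elements occur.

The elements $\alpha_X=h(1,X,0,0)$ and $\beta_Y=h(1,0,Y,0)$ preserve each $\chi_A$-eigenspace, and $\alpha_X\beta_Y=\gamma_{XY}\beta_Y\alpha_X$. In a nonzero eigenspace, take a common eigenvector $\xi$ of the commuting elements $\alpha_X$. Then $\beta_Y\xi$ is also a common eigenvector, with its character multiplied by $X\mapsto(-1)^{\mathrm{tr}(YAX)}$.

Different maps $YA$ give different characters, and there are $|E|^{\operatorname{rank}A}$ such maps. Each occurring $A\neq0$ therefore contributes at least $|E|^2$ dimensions.

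*The model.* Let $H$ permute the coordinates indexed by $\mathbb F\times E\times(U\cup\{0\})$. There are at most $t^22^t|E|$ of them. Give $x_0$ distinct entries on the slice $u=0$. On each slice $u\in U$, let it be the indicator of $(0,0,u)$. For $h=h(c,X,Y,Z)$:

- on the slice $0$, the state $hx_0$ depends only on $(c,X)$ and determines that pair;
- on the slice $u\in U$, it is the indicator of $(Zu,Yu,u)$.

Call $h$ *discarded* if $Z(1)=0$, and *kept* otherwise. Each coset of $N$ has exactly one discarded element. For $g\ne e$, let $C_g$ be the convex hull of the states of the kept lifts of $g$. Let $C_e$ be the hull of the states of the kept lifts of $e$ together with all discarded states. These cells cover $Hx_0$, and each contains the states of at least $2^t-1$ of the $2^t$ lifts of its label.

*Disjointness.* Suppose $x\in C_g\cap C_{g'}$ with $g\ne g'$. The sum of the coordinates $(0,s,1)$ over $s\in E$ equals $1$ on discarded states and $0$ on kept states. One of the two labels is not $e$, so this sum vanishes at $x$. Thus $x$ is a mixture of kept states for both labels:

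$$x=\sum_{\lambda\in\mathbb F}\mu(\lambda)\,\gamma_\lambda hx_0=\sum_{\lambda\in\mathbb F}\mu'(\lambda)\,\gamma_\lambda h'x_0.$$

Here $h=h(c,X,Y,Z)$ and $h'=h(c',X',Y',Z')$ lift $g$ and $g'$, and each of the probability vectors $\mu,\mu'$ has a zero entry.

The slice $0$ gives $(c,X)=(c',X')$. The other slices give $Yu=Y'u$ for $u\in U$, so $Y=Y'$. Since $g\ne g'$, the map $\Delta=Z-Z'$ is not in $\mathbb F$. Comparing masses in the slice $u$ gives

$$\mu(\lambda)=\mu'\big(\lambda+\Delta(u)/u\big)\qquad(\lambda\in\mathbb F,\ u\in U).$$

So $\mu'$ is invariant under translation by every $\Delta(u)/u-\Delta(1)$. By Lemma A.3 it is uniform, contradicting its zero entry. The cells are disjoint, and Lemma A.2 supplies the model. ∎

*Proof of Theorem 2.* Let $t$ be the largest integer with $32t^32^t\le d$. Then $t\ge7$, so

$$d<64(t+1)^32^t\le96t^32^t.$$

Choose $E$ with $16t\le|E|<32t$. The model of Proposition A.4 has width at most $d$; pad it with fixed coordinates. Since $(t-1)(2^t-1)\ge\frac38t2^t$, we have $d_{\min}(G)\ge96t^32^t>d$. The error is at most $2^{-t}<96t^3/d\le96(\log_2d)^3/d$. ∎

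### A.4 Parity on most of the cube

Call $y\in\{\pm1\}^n$ even or odd according to the sign of $\chi(y)=y_1\cdots y_n$.

**Lemma A.5 (after Aspnes et al., 1994).** *Let $0\le q<n$.*

*(i) If $\Omega\subseteq\{\pm1\}^n$ omits less than a fraction $\varepsilon(n,q)$ of the cube, there are probability measures on its even points and on its odd points that agree on all polynomials of degree at most $q$.*

*(ii) Some polynomial of degree at most $q$, with no zeros on the cube, has sign $\chi$ outside a fraction exactly $\varepsilon(n,q)$.*

*Proof.* Put $j=(n'-q-1)/2$, so that $\varepsilon(n,q)=2^{-n'}\sum_{i\le j}\binom{n'}i$.

(i) If $n'=n-1$, restrict to a half-cube on which the omitted fraction is no larger. We may therefore assume $n'=n$. Fewer than $\sum_{i\le j}\binom ni$ points are omitted, so a nonzero multilinear polynomial $u$ of degree at most $j$ vanishes on all of them.

If $\deg f\le q$, then $u^2f$ has degree less than $n$, so $\sum_y\chi(y)u(y)^2f(y)=0$. Taking $f=1$ shows that $u^2$ has equal positive mass on the even and odd points. Normalize these two restrictions.

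(ii) Let $b=\sum_i(1-y_i)/2$, and take

$$f=(-1)^{j+1}\prod_{i=j+1}^{j+q}\big(i+\tfrac12-b\big).$$

Its sign is $(-1)^b$ for $j+1\le b\le j+q+1$, and is constant beyond each end of this range. The errors occur at $b=j,j-2,\dots$ and at $b=j+q+2,j+q+4,\dots$.

If $n'=n$, the second list is $n-b=j-1,j-3,\dots$, so there are $\sum_{i\le j}\binom ni$ errors. If $n'=n-1$, it is $n-b=j,j-2,\dots$, and Pascal's rule gives $2\sum_{i\le j}\binom{n-1}i$ errors. ∎

### A.5 Every narrow model contains a low-degree cube

Normal subgroups of $T^\ell$ are products of factors, and are therefore perfect. We also use the following observation.

$(\ast)$ *If the images of finitely many normal subgroups under a homomorphism all contain a given perfect subgroup, then so does the image of their intersection.*

This follows by induction from $[A,B]\subseteq A\cap B$ for normal subgroups $A,B$.

**Lemma A.6 (Symplectic actions).** *If $T^\ell$ acts faithfully on a finite abelian group $A$ and preserves a nondegenerate alternating pairing $A\times A\to\mathbb C^\times$, then $|A|\ge(p-1)^{2\ell}$.*

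*Proof.* The Sylow subgroups of $A$ are invariant and mutually orthogonal. Assign each factor of $T^\ell$ to a Sylow subgroup on which it acts nontrivially. The product of the factors assigned to one subgroup acts faithfully on it. It therefore suffices to treat an $s$-group $A$, with $s$ prime.

Put $q=p$ if $s\ne p$, and $q=3$ if $s=p$. Choose $E\cong C_q^\ell$ in $T^\ell$. Since $q\ne s$, the averaging operator $P_L$ over any subgroup $L\le E$ is defined on $A$.

The operators $P_E$ and $P_L-P_E$, with $L$ ranging over the subgroups of index $q$, are orthogonal idempotents that sum to $1$. They are self-adjoint for the pairing. Hence each $A_L=(P_L-P_E)A$ carries a nondegenerate alternating pairing, and so has square order $c_L^2$.

The group $L$ acts trivially on $A_L$. Faithfulness of $E$ therefore requires at least $\ell$ of the $A_L$ to be nonzero. The group $E/L\cong C_q$ fixes no nonzero element of $A_L$, so $c_L^2\equiv1\pmod q$. For nonzero $A_L$ this gives $c_L\ge p-1$ when $q=p$. When $s=p$, we have $c_L\ge p$ directly. ∎

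**Lemma A.7 (Each factor multiplies the dimension).** *Let $F\le GL(V)$ be a finite irreducible complex linear group with a nilpotent normal subgroup $B$ such that $F/B\cong T^\ell$. Then $\dim V\ge m^\ell$.*

*Proof.* We use induction on $\dim V$.

*Imprimitive case.* Suppose $F$ permutes the summands of a decomposition $V=V_1\oplus\dots\oplus V_b$ into nonzero subspaces, with $b>1$ minimal. The action on the summands is then primitive. Let $C$ be its kernel. Write $CB/B\cong T^{\ell_2}$ and $F/CB\cong T^{\ell_1}$, so that $\ell_1+\ell_2=\ell$.

Let $C'$ be the kernel of $C$ on an irreducible $C$-submodule of $V_1$. The $F$-translates of this submodule span $V$, so the $F$-conjugates of $C'$ intersect trivially. These conjugates are normal in $C$. The image of $C'$ in $T^{\ell_2}$ is a product of factors, so all the conjugates have that same image. By $(\ast)$ it is trivial, that is, $C'\le B$. Induction applied to $C/C'$ gives $\dim V_1\ge m^{\ell_2}$.

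It remains to show $b\ge m^{\ell_1}$. The primitive permutation group $F/C$ has the nilpotent normal subgroup $\bar B=BC/C$, with quotient $T^{\ell_1}$.

- If $\bar B=1$, each factor of $T^{\ell_1}$ is normal, hence transitive, and fixes only the constant vectors in $\mathbb C^b$. Any irreducible constituent orthogonal to the constants is thus nontrivial on every factor. So $b\ge m^{\ell_1}$.
- If $\bar B\ne1$, its centre $A$ is a nontrivial abelian normal subgroup of a primitive group. It is therefore regular and self-centralizing. Hence $\bar B=A$, $|A|=b$, and $T^{\ell_1}$ acts faithfully on $A$. Lemma A.6, applied to $A\oplus\mathrm{Hom}(A,\mathbb C^\times)$ with its standard alternating pairing, gives $b\ge(p-1)^{\ell_1}$.

Thus $\dim V=b\dim V_1\ge m^\ell$.

*Primitive case.* By Clifford's theorem, $V$ is homogeneous for every normal subgroup of $F$. In particular, abelian normal subgroups consist of scalars. Let $Z$ be the group of scalars in $F$. Since $T^\ell$ has trivial centre, $Z\le B$, and $Z$ is the centre of $B$.

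If $B$ had nilpotency class $c\ge3$, the term $\gamma_{c-1}(B)$ of its lower central series would be abelian, normal in $F$ and not central in $B$. So $A=B/Z$ is abelian. Commutation defines a nondegenerate alternating pairing on $A$, which $F$ preserves.

Let $C\ge B$ be the kernel of the action of $F$ on $A$. Write $F/C\cong T^{\ell_1}$ and $C/B\cong T^{\ell_2}$. Lemma A.6 gives $|A|\ge m^{2\ell_1}$.

Conjugation by an element of $C$ multiplies the elements of $B$ by a character of $A$. By nondegeneracy, some element of $B$ induces the same automorphism. Hence $C=BD$, where $D$ is the centralizer of $B$ in $F$, and $D/Z\cong T^{\ell_2}$.

Homogeneity gives $V=V_B\otimes V_D$, with $B$ acting irreducibly on the first factor and $D$ acting on the second. Representatives of $B/Z$ are eigenvectors in $\mathrm{End}(V_B)$ for conjugation by $B$, with distinct characters. Therefore $\dim V_B\ge|A|^{1/2}\ge m^{\ell_1}$.

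The subgroup $D$ is also normal, so by homogeneity it acts faithfully on any irreducible $D$-submodule of $V_D$. That submodule is an irreducible projective representation of $T^{\ell_2}$, nontrivial on every factor. By (F3), $\dim V_D\ge m^{\ell_2}$. Multiplying the two bounds finishes the proof. ∎

**Proposition A.8 (Hidden cube).** *Let a compact Lie group $K$ have a continuous surjective homomorphism $\pi:K\to G_{n,p}$ and a representation $R:K\to O(d)$ with $d<m^{k+1}$. Then there are elements $z_y\in K$, for $y\in\{\pm1\}^n$, such that*

- *$\pi(z_y)=e$ for even $y$, and $\pi(z_y)=z$ for odd $y$;*
- *every entry of $R(z_y)$ is a polynomial in $y$ of degree at most $k$.*

*Proof.* Write $G=G_{n,p}$. The kernel of $\pi$ contains the identity component, so by (F2) some finite subgroup of $K$ maps onto $G$. Let $F$ be a minimal one. Let $\psi:F\to T^n$ be the induced surjection, with kernel $B$.

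We first show that $B$ is nilpotent. A subgroup of $G$ that maps onto $T^n$ has index at most two, and so equals the perfect group $G$. For a Sylow subgroup $P$ of $B$, the Frattini argument gives $F=B\,N_F(P)$. The normalizer $N_F(P)$ thus maps onto $T^n$, hence onto $G$, and equals $F$ by minimality. All Sylow subgroups of $B$ are therefore normal.

Decompose $\mathbb C^d$ into irreducible $F$-modules $V_j$, with kernels $K_j$. Let $I_j$ be the set of indices of the factors of $T^n$ not contained in $\psi(K_j)$. The group $F/K_j$ has the nilpotent normal subgroup $BK_j/K_j$, with quotient $T^{|I_j|}$. Lemma A.7 gives $m^{|I_j|}\le d$, so $|I_j|\le k$.

Let $S_i\le G$ be the $i$-th copy of $S$. It is perfect and contains $z$. If $i\notin I_j$, then $S_i\le\pi(K_j)\langle z\rangle$, and taking commutators gives $S_i\le\pi(K_j)$. By $(\ast)$ there is an element

$$z_i\in\bigcap_{j:\ i\notin I_j}K_j\qquad\text{with}\qquad\pi(z_i)=z,$$

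where an empty intersection means $F$.

Let $z_y$ be the product, in increasing order of $i$, of those $z_i$ with $y_i=-1$. Its image in $G$ is as claimed. Its action on $V_j$ depends only on the coordinates $y_i$ with $i\in I_j$. Any function of at most $k$ signs is a polynomial of degree at most $k$, and a fixed change of basis preserves this bound. ∎

### A.6 The staircase and its consequences

*Proof of Theorem 3(a).* We may assume $kr<n$. Apply Proposition A.8 to the joint group $K$ and its two projections. Fix $\kappa=(g,h)\in K$. The element $z_y\kappa$ has label $g$ for even $y$ and label $zg$ for odd $y$. Its feature vector $\Phi_r(R(z_y)hx_0)$ has degree at most $kr$ in $y$.

Suppose the set $\Omega=\{y:\sigma(z_y\kappa)=1\}$ omits less than a fraction $\varepsilon(n,kr)$ of the cube. Lemma A.5(i) gives two probability measures under which the feature vector has the same mean. By convexity that mean lies in both $C_g$ and $C_{zg}$, which is impossible. By Lemma A.1 and invariance of Haar measure,

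$$\mathrm{acc}=\int_K2^{-n}\sum_y\sigma(z_y\kappa)\,d\kappa\le1-\varepsilon(n,kr).\qquad∎$$

*Proof of Theorem 3(b).* Let $S$ act unitarily on $\mathbb C^m$ as in (F3). Let it act on $\mathbb R^{p+1}$ through the faithful action of $T$ on the projective line. Then $S^n$ acts orthogonally on

$$\bigoplus_{i=1}^n\mathbb R^{p+1}\ \oplus\bigoplus_{\substack{I\subseteq\{1,\dots,n\}\\1\le|I|\le k}}(\mathbb C^m)^{\otimes I},$$

which has real dimension $W_k$. Write $x_i$ and $x_I$ for the components of a state. The initial state has $x_i=\eta$, a vector with distinct entries, and $x_I=\xi^{\otimes I}$ for a unit vector $\xi$.

Choose a set-theoretic section $\tau:T\to S$. Each $h\in S^n$ is uniquely of the form $(y_i\tau(t_i))_i$, with $y\in\{\pm1\}^n$ and $\mathbf t\in T^n$. Its label is identified with the pair $(\mathbf t,\chi(y))$. At the state $x=hx_0$,

$$\operatorname{Re}\Big\langle x_I,\ \bigotimes_{i\in I}\tau(t_i)\xi\Big\rangle=\prod_{i\in I}y_i.$$

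Take $f$ from Lemma A.5(ii) with $q=kr$, or take $f=\chi$ if $kr\ge n$. Every multilinear monomial of $f$ is a product of at most $r$ monomials of degree at most $k$. So for each $\mathbf t$ there is a polynomial $F_{\mathbf t}$ of degree at most $r$ with $F_{\mathbf t}(hx_0)=f(y)$ for all $h$ over $\mathbf t$. Give the label $(\mathbf t,s)$ the logit

$$\beta\sum_i\langle x_i,t_i\eta\rangle+s\,F_{\mathbf t}(x).$$

The sum is uniquely maximized at the true $\mathbf t$. There are finitely many states, so for large $\beta$ the argmax is always $(\mathbf t,\operatorname{sign}f(y))$. This is correct on a fraction $1-\varepsilon(n,kr)$ of $S^n$, and on at least a fraction $1-2\varepsilon(n,kr)$ of the lifts of each label. Apply Lemma A.2 and pad to width $d$. ∎

*Proof of Corollary 4.* For $k\ge1$,

$$W_k\le3nm+2\sum_{j=1}^k\frac{(nm)^j}{j!}\le7(nm)^k.$$

Hoeffding's inequality gives $\varepsilon(n,k)\le e^{-k^2/(2n)}$. So $k=\lceil\sqrt{2n\log(1/\delta)}\rceil$ suffices, and with $m=n$ the width is $\exp(O(\sqrt n\log n))$.

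By the central limit theorem, there is $c>0$ with $\varepsilon(n,\lfloor c\sqrt n\rfloor)>\delta$ for all large $n$. Theorem 3(a) then requires width at least $n^{c\sqrt n}$. Finally, $\log D=n\log n+O(1)$, so $\sqrt n\log n=\Theta(\sqrt{\log D\log\log D})$. ∎

*Proof of Corollary 5.* Put $k=\lceil n/r\rceil$. The model of Theorem 3(b) uses $f=\chi$ and is correct on every word, at width $W_k=O(m^k)$. Since $(k-1)r<n$, Theorem 3(a) excludes every width below $m^k$.

For the general inequality, $\Phi_r$ is equivariant for a representation of $O(d)$ of dimension $\binom{d+r}{r}-1$. That representation is orthogonal in a suitable inner product. An exact degree-$r$ model therefore gives an exact convex-cell model of that width. ∎

*Proof of Corollary 6.* The loss is continuous on $K$, so by (F1) its long-run average is its Haar integral. Apply Proposition A.8 with $k=n-1$. On each cube $\{z_y\kappa\}$ the logits have degree less than $n$, so they have the same mean over the even points and over the odd points.

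Let $(u_g)_{g\in G}$ be the softmax of this mean. By Jensen's inequality, the average loss on a cube with labels $g$ and $zg$ is at least

$$-\tfrac12\big(\log u_g+\log u_{zg}\big)\ge\log2,$$

because $u_g+u_{zg}\le1$. Integrating over $\kappa$ gives the lower bound.

For the upper bound, use the model of Theorem 3(b) with $k=0$ and $F_{\mathbf t}=0$. As $\beta\to\infty$, it assigns probability tending to $1/2$ to each of the two labels over the true $\mathbf t$. ∎
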